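\documentclass[11pt]{article}

\usepackage{fullpage}
\usepackage{amsmath, amsthm, amssymb}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks=true, linkcolor=blue, citecolor=blue, urlcolor=blue]{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}

\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\ind}{\mathbf{1}}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{Penalized Spline M-Estimators for Discretely Sampled Functional Data: A Second-Moment Proof of the Convergence Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Penalized splines with a convex loss recover the location of discretely sampled functional data at the optimal rate. This was shown by \citet{Kal:2025} with reproducing kernels and a maximal inequality based on bracketing entropy. We give a short proof whose only probabilistic ingredients are one variance bound and Markov's inequality. The main step replaces a candidate function, on each of a number of short intervals, by its value nearest to zero. By convexity this can only decrease the non-linear part of the loss, and what remains is a one-dimensional integral to which the Schwarz inequality applies. The argument yields the full theorem, for smooth and non-smooth losses and in both knot regimes. It also gives a finite-sample bound and removes the requirement that the number of knots grow more slowly than $n^{1/3}$.
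\end{abstract}

\section{Introduction}

In functional data analysis the sampling units are curves, but each curve is usually recorded only at finitely many points and with error. A standard model for independent copies $X_1,\ldots,X_n$ of a process on $[0,1]$ is
\begin{align*}
Y_{ik}=X_i(T_{ik})+\zeta_i(T_{ik}), \quad (k=1,\ldots,m_i;\ i=1,\ldots,n),
\end{align*}
with random sampling points $T_{ik}$ and noise processes $\zeta_i$. The aim is to estimate a location function $\mu_0$, such as the mean or the pointwise median.

For the square loss, \citet{Cai:2011} determined the minimax rate and \citet{Xiao:2020} showed that penalized splines attain it. General convex losses were treated by \citet{KVA:2023} for smoothing splines and by \citet[Theorem 1]{Kal:2025} for penalized splines. The latter theorem is our subject. Its proof linearizes the objective function. The linear term is bounded through a reproducing kernel obtained by simultaneous diagonalization, while a sup-norm embedding and a bound on the penalization bias are imported from earlier work. The hardest step shows that the centred non-linear remainder is uniformly negligible. It uses an entropy estimate and the chaining inequality in Theorem 8.13 of \citet{VDG:2000}.

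We know of no other proof of this theorem, although there are other approaches to neighbouring problems. For independent observations, \citet{Huang:2021} derive penalized spline rates from an eigenanalysis of the penalty and from high-level conditions, one of which is a lower bound on the empirical curvature. \citet{Kal:2026} treats the non-linear remainder in kernel regression, again with independent observations, by symmetrization and contraction. \citet{KNC:2026} study functional data on multidimensional domains with reproducing kernel and empirical process methods.

In this paper we prove the theorem without kernels, eigenvalues, sup-norm embeddings or maximal inequalities. Only a lower bound on the non-linear remainder is needed, and the remainder decreases as its argument moves towards zero. We may therefore shrink each candidate function to a step function. On each step the remainder is then an integral $\int_0^a W(v)\dd v$ in which the random function $W$ is the same for all candidates and only the number $a$ varies. The Schwarz inequality separates $a$ from $W$, and uniformity follows at once. The only result we quote is the existence of a spline approximation to $\mu_0$, which is needed to state the theorem.

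Several ingredients are familiar. The penalty-weighted norm and the integral form of the remainder are used by \citet{Kal:2025}; for the absolute loss, the latter is the identity of \citet{Knight:1998}. Localization by convexity is classical \citep{Hjort:1993}. The principle that a nonnegative empirical process can be bounded from below without proving that it concentrates underlies the work of \citet{Mendelson:2015}. Our contribution is the step function argument of Proposition~\ref{prop:key}.

Section~\ref{sec:2} recalls the estimators. Section~\ref{sec:3} proves the lower bound and deduces the theorem, and Section~\ref{sec:4} concludes. Two routine lemmas, the variance bound and some derivative bounds for splines, are proved in the appendix.

\section{Robust Penalized Spline Estimators for Functional Data}
\label{sec:2}

Fix integers $1\le r<p$ and place $K\ge1$ distinct knots in $(0,1)$. They divide $[0,1]$ into $K+1$ knot intervals. The spline space $S_K^p([0,1])$ consists of the functions in $\mathcal{C}^{p-2}([0,1])$ that are polynomials of degree less than $p$ on every knot interval. Given a loss function $\rho$ and a penalty parameter $\lambda\ge0$, the estimator $\widehat\mu_n$ is any minimizer over $S_K^p([0,1])$ of
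\begin{align*}
L_n(f)=\frac1n\sum_{i=1}^n\frac1{m_i}\sum_{k=1}^{m_i}\rho\left(Y_{ik}-f(T_{ik})\right)+\lambda\|f^{(r)}\|^2 .
\end{align*}
Here $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are the norm and inner product of $\mathcal{L}^2([0,1])$. For an interval $J$ we write $|J|$ for its length and $\|\cdot\|_J$ for the $\mathcal{L}^2(J)$ norm. The Sobolev space $\mathcal{H}^\nu(J)$ consists of the functions $u$ with $u^{(\nu-1)}$ absolutely continuous and $\|u^{(\nu)}\|_J<\infty$. In particular, $S_K^p([0,1])\subset\mathcal{H}^r([0,1])$.

\section{Asymptotic Theory}
\label{sec:3}

\subsection{Preliminaries}

We number the assumptions as in \citet{Kal:2025}. The first concerns the loss.

\begin{enumerate}[label=(A\arabic*), ref=(A\arabic*)]
\item \label{A1} The loss $\rho:\mathbb{R}\to\mathbb{R}_+$ is convex, with almost everywhere derivative $\psi$.
\end{enumerate}
At the kinks of $\rho$ we take $\psi$ to be a subgradient, so that $\psi$ is nondecreasing.\footnote{Other values at the kinks give nothing more general. Under \ref{A6} below, $\epsilon_1(t)$ has no atom at a kink. For fixed $t$, passing to a subgradient therefore changes the expectations in \ref{A6} and \ref{A7} for at most countably many $v\neq0$, and monotonicity extends both conditions to these $v$.}

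\begin{lemma}
\label{lem:convex}
Assume \ref{A1}. For all $e,w\in\mathbb{R}$ and every $a$ between $0$ and $w$,
\begin{align*}
\psi(e)w+\int_0^a\{\psi(e+v)-\psi(e)\}\dd v\ \le\ \rho(e+w)-\rho(e)\ \le\ \psi(e+w)w .
\end{align*}
\end{lemma}

\begin{proof}
The middle term equals $\int_0^w\psi(e+v)\dd v$, which is at most $\psi(e+w)w$ by monotonicity. It exceeds the left side by $\int_a^w\{\psi(e+v)-\psi(e)\}\dd v$. This is nonnegative because the integrand is nonnegative for $v>0$ and nonpositive for $v<0$.
\end{proof}

Let $\epsilon_i=X_i-\mu_0+\zeta_i$ be the error processes, which as usual are understood to be jointly measurable. For functions $G(e,t)$ and $u(t)$ put
\begin{align*}
\Pn[G(\epsilon,T)]=\frac1n\sum_{i=1}^n\frac1{m_i}\sum_{k=1}^{m_i}G(\epsilon_i(T_{ik}),T_{ik}),
\qquad
M_n(u)=\Pn[\rho(\epsilon+u(T))-\rho(\epsilon)].
\end{align*}
Thus $L_n(f)=\Pn[\rho(\epsilon)]+M_n(\mu_0-f)+\lambda\|f^{(r)}\|^2$. Distances are measured in the norm $\|f\|_{r,\lambda}=(\|f\|^2+\lambda\|f^{(r)}\|^2)^{1/2}$.

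Throughout, $\mu_0\in\mathcal{C}^j([0,1])$ for an integer $j$ with $r\le j<p$. With $m=n/\sum_{i=1}^n m_i^{-1}$, the rate to be established is
\begin{align*}
C_n=\frac1n+\frac{K_\lambda}{nm}+K^{-2j}+\min(\lambda,\lambda^2K^{2r}),
\qquad\text{where}\quad K_\lambda=\min(K,\lambda^{-1/(2r)}),
\end{align*}
and $K_\lambda=K$ if $\lambda=0$. Note that $K_\lambda\ge1$ whenever $\lambda\le1$.

\subsection{Main Result}

The remaining assumptions concern the knots, the design and the errors.

\begin{enumerate}[label=(A\arabic*), ref=(A\arabic*)]
\setcounter{enumi}{1}
\item \label{A2} The ratio of the longest to the shortest knot interval is bounded by a constant.
\item \label{A3} The processes $\epsilon_1,\ldots,\epsilon_n$ are i.i.d.
\item \label{A4} The $T_{ik}$ are i.i.d. and independent of the error processes. Their density $q$ is bounded away from zero and infinity on $[0,1]$.
\setcounter{enumi}{5}
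\item \label{A6} As $v\to0$, $\sup_t\E[|\psi(\epsilon_1(t)+v)-\psi(\epsilon_1(t))|^2]=O(|v|)$.
\item \label{A7} The variables $\psi(\epsilon_1(t))$ have mean zero and second moments bounded in $t$. For some positive function $\delta$ bounded away from zero and infinity, $\sup_t|\E[\psi(\epsilon_1(t)+v)]-\delta(t)v|=o(|v|)$ as $v\to0$.
\end{enumerate}

\citet{Kal:2025} assumes in addition that the lengths of adjacent knot intervals differ by $o(K^{-1})$ and, in (A5), that $\psi$ has uniformly bounded local increments. We need neither condition. We use \ref{A6} and \ref{A7} only through $\E[\psi(\epsilon_1(t))]=0$ and the following consequence: there are $b>0$, $\gamma\in(0,1]$ and $B<\infty$ such that, for all $t\in[0,1]$ and $0<|v|\le b$,
\begin{gather}
\E[|\psi(\epsilon_1(t))|^2]\le B,\qquad \E[|\psi(\epsilon_1(t)+v)-\psi(\epsilon_1(t))|^2]\le B|v|, \label{eq:second}\\
8\gamma\le q(t)\,\frac{\E[\psi(\epsilon_1(t)+v)]}{v}\le B. \label{eq:first}
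\end{gather}
Below, $c_0$ is a positive constant that may change at each occurrence. It never depends on $n$, the $m_i$, $K$, $\lambda$, or the quantities $\eta$ and $D$ introduced later.

By Theorem XII(6) of \citet{DB:2001}, the sup-norm distance from $\mu_0$ to $S_K^p([0,1])$ is at most $c_0h^j\|\mu_0^{(j)}\|_\infty$, where $h$ is the length of the longest knot interval. Under \ref{A2} there is therefore an $s_{\mu_0}\in S_K^p([0,1])$ with
\begin{align}
\label{eq:approx}
\|R\|_\infty\le c_0K^{-j},\qquad R:=\mu_0-s_{\mu_0}.
\end{align}
Any spline with this property may be used.

The next proposition is the core of the proof. It is non-asymptotic and involves neither splines nor the penalty.

\begin{prop}
\label{prop:key}
Assume \ref{A1}, \ref{A3}, \ref{A4}, \ref{A6} and \ref{A7}, and let $\eta=1/N$ for a positive integer $N$. There is a random variable $Z\ge0$ with $\E[Z]\le c_0\{n^{-1}+(nm\eta)^{-1}\}$ such that
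\begin{align*}
M_n(u)\ge\gamma\left(\|u\|^2-4\eta^2\|u'\|^2\right)-Z
\end{align*}
simultaneously for all $u\in\mathcal{H}^1([0,1])$ with $\|u\|^2\le b^2\eta$.
\end{prop}

\begin{proof}
Partition $[0,1]$ into $N$ intervals of length $\eta$. For one such interval $J$, with left endpoint $y$, define
\begin{gather*}
W(v)=\Pn[\ind_J(T)\{\psi(\epsilon+v)-\psi(\epsilon)\}],\qquad U(x)=\Pn[\ind_{J\cap[x,1]}(T)\psi(\epsilon)],\\
Z_J=\frac1\eta\int_{-b}^b\frac{|W(v)-\E[W(v)]|^2}{|v|}\dd v+\frac{U(y)^2}{\eta}+\frac1{\eta^2}\int_JU(x)^2\dd x .
\end{gather*}
None of these quantities depends on $u$. Put $V=n^{-1}+(nm\eta)^{-1}$. Since $U(x)$ has mean zero, \eqref{eq:second} and the variance bound of Lemma~\ref{lem:var} give $\Var[W(v)]\le c_0|v|\eta^2V$ and $\E[U(x)^2]\le c_0\eta^2V$. Hence $\E[Z_J]\le c_0\eta V$, and $Z=\gamma^{-1}\sum_JZ_J$ satisfies the stated bound.

Now take $u$ as in the statement. Let $a$ be its value nearest to zero on the closure of $J$, and let $d=\eta^{1/2}\|u'\|_J$. By continuity, either $a=0$ or $u$ has constant sign on $J$. In both cases $a$ lies between $0$ and $u(t)$ for every $t\in J$. We have $|a|\le b$ because $\eta a^2\le\|u\|^2$. Moreover, $|u(t)-a|\le\int_J|u'|\le d$, so that
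\begin{align}
\label{eq:osc}
u(t)^2\le2(a^2+d^2)\quad\text{on the closure of }J.
\end{align}

Apply the lower bound of Lemma~\ref{lem:convex} to each observation in $J$, and write $u(T)=u(y)+\int_y^Tu'(x)\dd x$ in the linear term. The contribution of these observations to $M_n(u)$ is then at least
\begin{align}
\label{eq:cell}
\int_0^a\E[W(v)]\dd v+\left[\int_0^a\{W(v)-\E[W(v)]\}\dd v+u(y)U(y)+\int_Ju'(x)U(x)\dd x\right].
\end{align}
By \eqref{eq:first}, $\E[W(v)]/v\ge8\gamma\eta$, so the first term is at least $4\gamma\eta a^2$. To the bracket we apply the Schwarz inequality, with weight $|v|$ in its first integral. Using \eqref{eq:osc}, we find that its absolute value is at most
\begin{align*}
\left\{\eta\left(a^2/2+u(y)^2+d^2\right)Z_J\right\}^{1/2}
\le\left\{3\eta(a^2+d^2)Z_J\right\}^{1/2}
\le2\gamma\eta(a^2+d^2)+Z_J/\gamma .
\end{align*}
Since $\|u\|_J^2\le2\eta(a^2+d^2)$ by \eqref{eq:osc}, it follows that \eqref{eq:cell} is at least
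\begin{align*}
2\gamma\eta(a^2-d^2)-Z_J/\gamma\ \ge\ \gamma\left(\|u\|_J^2-4\eta^2\|u'\|_J^2\right)-Z_J/\gamma .
\end{align*}
Summing over $J$ completes the proof.
\end{proof}

It remains to choose $\eta$ so small that the derivative term is absorbed. For splines, $\eta$ of order $1/K_\lambda$ suffices. The last assertion of the following theorem contains Theorem 1 of \citet{Kal:2025}.

\begin{theorem}
\label{thm:main}
Assume \ref{A1}--\ref{A4}, \ref{A6} and \ref{A7}, and let $\mu_0\in\mathcal{C}^j([0,1])$ with $r\le j<p$. There is a constant $A\ge1$, not depending on $n$, the $m_i$, $K$ or $\lambda$, such that
\begin{align}
\label{eq:main}
\mathbb{P}\left(\inf_{f\in S_K^p([0,1]):\|f\|_{r,\lambda}=D}L_n(s_{\mu_0}+C_n^{1/2}f)>L_n(s_{\mu_0})\right)\ge1-\frac{A}{D^2}
\end{align}
whenever $\lambda\in[0,1]$, $D\ge1$ and $AD^2K_\lambda C_n\le1$. Consequently, if $\lambda\to0$ and $K_\lambda C_n\to0$, then for every $\alpha\in(0,1)$ the probability in \eqref{eq:main} with $D=(A/\alpha)^{1/2}$ is at least $1-\alpha$ for all large $n$. This conclusion holds, in particular, if $\lambda\to0$, $K\to\infty$ and, for some $\tau>0$,
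\begin{align}
\label{eq:limits}
n^{\tau-1}K^3\to0,\qquad K\min(\lambda,\lambda^2K^{2r})\to0,\qquad K(nm)^{-1}K_\lambda\to0 .
\end{align}
\end{theorem}

\begin{proof}
Let $g=C_n^{1/2}f$ with $f\in S_K^p([0,1])$ and $\|f\|_{r,\lambda}=D$. Then
\begin{align}
\label{eq:decomp}
L_n(s_{\mu_0}+g)-L_n(s_{\mu_0})=\left\{M_n(R-g)+\lambda\|g^{(r)}\|^2\right\}+2\lambda\langle s_{\mu_0}^{(r)},g^{(r)}\rangle-M_n(R).
\end{align}
Lemma~\ref{lem:spline} in the appendix provides a constant $c_1$ such that
\begin{align}
\label{eq:spline}
\|g'\|\le c_1K_\lambda\|g\|_{r,\lambda},\qquad
\|R'\|\le c_1K_\lambda C_n^{1/2},\qquad
\lambda|\langle s_{\mu_0}^{(r)},g^{(r)}\rangle|\le c_1C_n^{1/2}\|g\|_{r,\lambda}.
\end{align}
Take $N=\lceil8c_1K_\lambda\rceil$ in Proposition~\ref{prop:key}, so that $\E[Z]\le c_0C_n$. By \eqref{eq:approx}, both $N\|R-g\|^2$ and $\|R\|_\infty^2$ are at most $c_0D^2K_\lambda C_n\le c_0/A$, and hence at most $b^2$ if $A$ is large enough. The proposition therefore applies to $u=R-g$. For this $u$,
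\begin{align*}
\|u\|^2\ge\tfrac12\|g\|^2-\|R\|^2,\qquad
4\eta^2\|u'\|^2\le8\eta^2\left(\|g'\|^2+\|R'\|^2\right)\le\tfrac18\left(\|g\|_{r,\lambda}^2+C_n\right).
\end{align*}
As $\gamma\le1$, the term in braces in \eqref{eq:decomp} is at least $\frac38\gamma\|g\|_{r,\lambda}^2-c_0C_n-Z$. By \eqref{eq:spline}, the next term is at least $-\frac18\gamma\|g\|_{r,\lambda}^2-c_0C_n$.

The last term of \eqref{eq:decomp} does not involve $g$. By Lemma~\ref{lem:convex}, $M_n(R)\le H:=\Pn[\psi(\epsilon+R(T))R(T)]$. We have $|\E[H]|\le B\|R\|^2$ by \eqref{eq:first}, and $\Var[H]\le c_0\|R\|_\infty^2/n$ by \eqref{eq:second} and Lemma~\ref{lem:var} with $J=[0,1]$. Thus $\E[|H|]\le c_0C_n$.

Altogether, simultaneously for all $f$ on the sphere,
\begin{align*}
L_n(s_{\mu_0}+C_n^{1/2}f)-L_n(s_{\mu_0})\ge\frac\gamma4D^2C_n-\left(Z+|H|+c_0C_n\right).
\end{align*}
The variable in parentheses does not depend on $f$ and has expectation at most $c_0C_n$. Markov's inequality gives \eqref{eq:main}, after increasing $A$ if necessary, and the second assertion follows directly. Finally, \eqref{eq:limits} implies $K/n\to0$, and $K\to\infty$ implies $K^{1-2j}\to0$. Together with the other two limits in \eqref{eq:limits}, this gives $K_\lambda C_n\le KC_n\to0$.
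\end{proof}

The rate of convergence follows in the usual way. Consider the ball of radius $DC_n^{1/2}$ about $s_{\mu_0}$ in the norm $\|\cdot\|_{r,\lambda}$. The segment from $s_{\mu_0}$ to any spline $f$ outside this ball crosses its boundary, so on the event in \eqref{eq:main} convexity forces $L_n(f)>L_n(s_{\mu_0})$. On that event $L_n$ thus attains its minimum, by compactness, and every minimizer lies in the ball. In view of \eqref{eq:approx},
\begin{align*}
\|\widehat\mu_n-\mu_0\|^2=O_{\mathbb{P}}(C_n)\qquad\text{whenever }\lambda\to0\text{ and }K_\lambda C_n\to0 .
\end{align*}

The two possible values of $K_\lambda$ correspond to the small and large knot regimes of \citet{Claeskens:2009}. In the latter, our condition places no upper bound on $K$. For example, take $\lambda=\max\{n^{-1},(nm)^{-2r/(2r+1)}\}$ and any $K\ge\lambda^{-1/(2r)}$. Then $C_n\le4\lambda$ and $K_\lambda C_n\le4\lambda^{1-1/(2r)}\to0$, so that
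\begin{align*}
\|\widehat\mu_n-\mu_0\|^2=O_{\mathbb{P}}\left(n^{-1}+(nm)^{-2r/(2r+1)}\right)
\end{align*}
for every $r\ge1$ and every choice of the $m_i$. This is the rate of \citet{Cai:2011}. When $r=j=1$, the sequence $C_n$ can be of this order only if $K$ is at least of order $n^{1/3}$, which \eqref{eq:limits} excludes.

\section{Conclusion}
\label{sec:4}

The convergence rates of penalized spline M-estimators of functional location follow from convexity and second moments. The dependence within curves enters only through Lemma~\ref{lem:var}, and the spline structure only through \eqref{eq:approx} and Lemma~\ref{lem:spline}. The proof is short because it bounds the non-linear remainder from one side only. In particular, it does not show that the centred remainder is negligible, which would be the natural starting point for a limit distribution. Since Proposition~\ref{prop:key} is stated on a Sobolev space, it may also be useful for other bases and penalties.

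\section{Appendix: Technical Lemmas}

The first lemma is the usual second-moment calculation for repeated measurements.

\begin{lemma}
\label{lem:var}
Assume \ref{A3} and \ref{A4}. If $\E[G(\epsilon_1(t),t)^2]\le\sigma^2$ for all $t\in[0,1]$, then for every interval $J\subset[0,1]$,
\begin{align*}
\Var\left[\Pn[\ind_J(T)G(\epsilon,T)]\right]\le c_0\sigma^2\left(\frac{|J|^2}{n}+\frac{|J|}{nm}\right).
\end{align*}
\end{lemma}

\begin{proof}
Let $N_i$ be the number of sampling points of the $i$th curve that fall in $J$. Given the sampling points, $\sum_k\ind_J(T_{ik})G(\epsilon_i(T_{ik}),T_{ik})$ is a sum of $N_i$ terms, each with second moment at most $\sigma^2$. By the Schwarz inequality, its conditional second moment is at most $\sigma^2N_i^2$. The curves are independent, so the variance in question is at most $\sigma^2n^{-2}\sum_im_i^{-2}\E[N_i^2]$. Since $N_i$ is binomial with success probability at most $c_0|J|$, we have $\E[N_i^2]\le c_0(m_i^2|J|^2+m_i|J|)$. The result follows from $\sum_im_i^{-1}=n/m$.
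\end{proof}

The second lemma combines the classical inverse inequality for polynomials with the interpolation inequality for derivatives \citep[see, e.g.,][Chapter 5]{Adams:2003}. We include the proof.

\begin{lemma}
\label{lem:spline}
Assume \ref{A2} and \eqref{eq:approx}. There is a constant $c_1>0$ such that \eqref{eq:spline} holds for all $\lambda\in[0,1]$ and all $g\in S_K^p([0,1])$.
\end{lemma}

\begin{proof}
Let $J$ be an interval, $1\le\ell\le\nu<p$, $u\in\mathcal{H}^\nu(J)$ and let $P$ be a polynomial of degree less than $p$. We claim that
\begin{align}
\label{eq:local}
\|(u-P)^{(\ell)}\|_J\le c_0\left(|J|^{-\ell}\|u-P\|_J+|J|^{\nu-\ell}\|u^{(\nu)}\|_J\right).
\end{align}
For $u=0$ this follows by rescaling $J$ to $[0,1]$, because differentiation is bounded on the finite-dimensional space of such polynomials. In general, let $Q$ be the Taylor polynomial of $u$ of degree $\nu-1$ at an endpoint of $J$. Repeated integration gives $\|(u-Q)^{(i)}\|_J\le|J|^{\nu-i}\|u^{(\nu)}\|_J$ for $0\le i\le\nu$. Writing $u-P=(u-Q)+(Q-P)$ and applying the case $u=0$ to $Q-P$ proves \eqref{eq:local}.

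We now square \eqref{eq:local} and sum over a partition of $[0,1]$. On the knot intervals, whose lengths are of exact order $1/K$, take first $(u,P,\nu)=(0,g,r)$ and then $(u,P,\nu)=(\mu_0,s_{\mu_0},j)$. On $\lceil K_\lambda\rceil$ equal intervals, take $(u,P,\nu)=(g,0,r)$. For $1\le\ell\le r$ this gives, respectively,
\begin{align}
\label{eq:three}
\|g^{(\ell)}\|\le c_0K^\ell\|g\|,\qquad
\|R^{(\ell)}\|\le c_0K^{\ell-j},\qquad
\|g'\|\le c_0K_\lambda\left(\|g\|+K_\lambda^{-r}\|g^{(r)}\|\right).
\end{align}

If $K_\lambda=K$, the first two bounds in \eqref{eq:spline} follow from the first two in \eqref{eq:three} with $\ell=1$, since $K^{-j}\le C_n^{1/2}$. If $K_\lambda<K$, then $\lambda K^{2r}>1$ and $K_\lambda^{-r}=\lambda^{1/2}\le C_n^{1/2}$. In this case the bound on $\|g'\|$ follows from the third inequality in \eqref{eq:three}, and that on $\|R'\|$ from $K^{1-j}\le K_\lambda^{1-r}\le K_\lambda C_n^{1/2}$.

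Finally, \eqref{eq:three} with $\ell=r$ and the definition of $\|\cdot\|_{r,\lambda}$ yield
\begin{align*}
\|s_{\mu_0}^{(r)}\|\le\|\mu_0^{(r)}\|+\|R^{(r)}\|\le c_0,\qquad
\lambda\|g^{(r)}\|\le c_0\min(\lambda^{1/2},\lambda K^r)\|g\|_{r,\lambda}\le c_0C_n^{1/2}\|g\|_{r,\lambda}.
\end{align*}
The last bound in \eqref{eq:spline} follows by the Schwarz inequality.
\end{proof}

\end{document}
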